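# The Training Cost of Crowd Access Plans: Redundancy Matters

Claude

*Autonomous unpublished manuscript*

## Abstract

The Access Path Model of Nushi et al. (2015) is fitted to historical votes and then used to distribute a budget over groups of correlated workers. We determine, up to logarithmic factors, how much history any such method needs. We consider a fair binary label, binary votes, and $N$ access paths, each with at most $k$ latent states and statistically identical workers. Every training task reveals its label and $m$ votes per path. Fix $k\ge2$ and an additive error in information gain, and let $N$ and the budget $B$ exceed a constant. For $2k-2\le m\le B$, the worst-case number of training tasks needed to choose a near-optimal plan is

$$\widetilde\Theta\Big(\min\{N,B\}+(B/m)^{\max\{2k-2,\;4k-8\}}\Big).$$

For $m\le 2k-3$, no number suffices. Below the lower bound, every learner obtains almost no information on some instance where the best plan almost reveals the label. For binary latent states and constant $m\ge2$, the training cost is therefore quadratic in the budget, whereas a nearly linear cost suffices for Naïve Bayes. The upper bound is statistical and makes no claim about running time.

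## 1 Introduction

Workers who consult the same source tend to make the same mistakes. Nushi et al. (2015) capture this with the **Access Path Model** (APM), which places a latent variable between the true label and each group of workers. They learn the model from past tasks and then select the number of votes to buy from each group by maximizing information gain. They argue that training is cheap, even on sparse data, because each group has only a few parameters.

Their optimization analysis takes the parameters as known. In practice, a requester may have seen a few votes per task and now wish to buy many. The value of those votes can depend on correlations that are barely visible in the history.

**Example 1.** Let $\delta=K/\sqrt B$, where $K$ and $R$ are large constants and $B$ is much larger. On negative tasks, the workers of two groups all answer by tossing fair coins. On positive tasks they behave as follows.

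| Access path | Probability of a positive vote | Information in $B$ votes |
|---|---|---|
| Steady | always $1/2+\delta$ | almost one bit |
| Sporadic | $1/2+R\delta$ on a $1/R$ fraction of tasks, otherwise $1/2$ | at most $1/R$ bits |

The two groups have identical error rates. The covariance of two votes differs by $(R-1)\delta^2=\Theta(1/B)$. With two votes per task, it takes order $B^2$ tasks to see which group deserves the budget.

We show that this example is essentially the worst for two latent states, and we find the worst examples for every fixed number of states.

### 1.1 Contributions

Table 1 summarizes the results for a fair binary label, binary votes and identical workers within each path.

| Model | Least sufficient votes per path and task | Training tasks |
|---|---|---|
| Naïve Bayes | $1$ | $\widetilde O(B)$ |
| APM, $k=2$ | $2$ | $\widetilde\Theta(B^2)$ |
| APM, $k=3$ | $4$ | $\widetilde\Theta(B^4)$ |
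| APM, fixed $k\ge4$ | $2k-2$ | $\widetilde\Theta(B^{4k-8})$ |

*Table 1: Worst-case training cost for fixed error, constant and sufficient redundancy, and large enough $N$ and $B$.*

- **A lower bound for every learner.** With too little history, a learner can be held to $0.01$ bits in expectation while the optimal plan gains $0.99$ bits. Neither a better estimator nor a better optimizer avoids this.
- **A matching upper bound.** Maximum likelihood on a grid, followed by exact plan selection, matches the lower bound up to logarithmic factors. It needs no separation between states and no lower bound on their probabilities.
- **A sharp extrapolation inequality.** We bound how much two paths that look alike on $m$ votes can differ in usefulness on $n\ge m$ votes. The inequality needs one vote fewer than the $2k-1$ required to identify a general $k$-component mixture.

## 2 Problem Statement

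**Model.** The label $Y$ is a fair bit. A *$k$-state path* is a pair $\mu=(\mu_0,\mu_1)$ of probability measures supported on a common set of at most $k$ points of $[0,1]$. On each task, the path draws $Z\sim\mu_Y$. Given $Z$, its votes are independent Bernoulli$(Z)$ variables. An instance has $N$ paths, which are independent given $Y$.

This is the APM with parameters shared within paths. The case $k=2$ is the one in the inference formula of Nushi et al. Their Naïve Bayes baseline is the case in which each $\mu_y$ is a point mass.

**Plans.** A vote from path $i$ has a known cost $c_i\ge1$, and the budget $B$ is an integer. A plan $S$ buys $S[i]$ votes from path $i$, and is feasible if $\sum_i c_iS[i]\le B$. Its information gain $\mathrm{IG}(S)$ is the mutual information, in bits, between $Y$ and these votes. Let $\mathrm{OPT}$ be the largest gain of a feasible plan.

**Problem 1 (Access Plan Learning).** *A learner knows $k$, $B$ and the costs. It receives $T$ independent tasks, each with its true label and $m$ votes from every path. It must output a feasible plan $\hat S$ such that $\mathbb E\,\mathrm{IG}(\hat S)\ge\mathrm{OPT}-\varepsilon$ on every instance.*

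Let $T^*$ be the least $T$ for which such a learner exists. Learners may be randomized and computationally unbounded.

**Notation.** Throughout,
$$\tau=\max\{2k-2,\;4k-8\}.$$
For a signed measure $\nu$, write $\nu(f)=\int f\,d\nu$ and $M_n\nu=\int \mathrm{Bernoulli}(z)^{\otimes n}\,d\nu(z)$. We use $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$ and $\mathrm{Hel}(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Tildes hide powers of $\log(NB)$.

## 3 Limits of Learning from Sparse Votes

**Theorem 1.** *For every $k\ge2$ and $\eta\in(0,1/2)$ there are $c,C>0$ with the following property. Let $N,B\ge C$ and $1\le m\le B$. Suppose that $m\le2k-3$, or that*
$$T\le c\big(\min\{N,B\}+(B/m)^{\tau}\big).$$
*Then for every learner there is a unit-cost instance with $\mathrm{OPT}\ge1-\eta$ and $\mathbb E\,\mathrm{IG}(\hat S)\le\eta$.*

*Sketch.* We hide a useful path among nearly useless ones whose low-order moments are the same. Placing all states within $O(B^{-1/2})$ of $1/2$ allows $2k-3$ matching moments and gives the exponent $2k-2$.

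A second construction places $k-1$ states within $O(1/B)$ of zero, so that the evidence consists of rare positive votes. Its last state is independent of the label and has vote probability $1/(2m)$. On $m$ votes, this state masks the rare events that would distinguish the paths. It occurs on only a small fraction of tasks, so it does little harm to the final prediction. This gives the exponent $4k-8$.

A third construction, with many weak paths, gives $\min\{N,B\}$. Appendix A contains the full proof.

## 4 Optimal Access Plan Learning

### 4.1 Extrapolating the value of a path

Let $P=(P_0,P_1)$ be the laws of an observation under the two labels. Define
$$V_\alpha(P)=\|\alpha P_1-(1-\alpha)P_0\|_1,\qquad d(P,Q)=\sup_{0\le\alpha\le1}|V_\alpha(P)-V_\alpha(Q)|.$$
The best prediction accuracy under prior $\alpha$ is $(1+V_\alpha)/2$. All priors matter here, because votes from other paths change the belief about $Y$. For a path, write $M_n\mu=(M_n\mu_0,M_n\mu_1)$.

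**Theorem 2.** *For every $k\ge2$ there is $C$ such that the following holds. Let $\mu,\mu'$ be $k$-state paths, $2k-2\le m\le n$, and $0<h\le1$. If $\mathrm{Hel}(M_m\mu_y,M_m\mu'_y)\le h$ for $y=0,1$, then*
$$d(M_n\mu,M_n\mu')\le C\,\ln^C(2n/h)\,(n/m)^{\tau/2}\,h.$$

*Sketch.* The acceptance probability of a test on $n$ votes is a smooth function of the state. We interpolate it at the states of the two paths, and estimate the resulting polynomial from $m$ votes. Interpolation at $2k$ points ordinarily needs degree $2k-1$. If two neighboring points carry discrepancies of the same sign, degree $2k-2$ suffices. If the signs alternate and the states of the two paths interlace, a constant prediction is optimal for both paths. Appendix B contains the full proof.

### 4.2 Learning scheme and bounds

The learner has two steps.

1. Fit each path by maximum likelihood among the $k$-state paths whose states and weights are multiples of $1/Q$, where $Q=2k(m+1)T$.
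2. Return a feasible plan of maximum information gain in the fitted model.

**Theorem 3.** *For every $k\ge2$ there is $C$ such that, for $2k-2\le m\le B$ and $\varepsilon\in(0,1)$, this learner solves Problem 1 with*
$$T=\Big\lceil C\varepsilon^{-2}\ln^C(8NB/\varepsilon)\,\big(\min\{N,B\}+(B/m)^\tau\big)\Big\rceil .$$
*With probability at least $1-\varepsilon/2$, the fitted model gives the gain of every feasible plan to within $\varepsilon/4$.*

*Sketch.* The fitted laws of $m$ votes have Hellinger error $\widetilde O(T^{-1/2})$. Paths used at most $m$ times need no extrapolation and account for the first term. Theorem 2 handles the others. Appendix C contains the full proof.

Taking $\eta<(1-\varepsilon)/2$ in Theorem 1 gives the characterization.

**Corollary 1.** *Fix $k\ge2$ and $\varepsilon\in(0,1)$, and let $N,B$ be sufficiently large. Then $T^*=\infty$ for $m\le2k-3$, and $T^*=\widetilde\Theta(\min\{N,B\}+(B/m)^\tau)$ for $2k-2\le m\le B$.*

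### 4.3 Discussion

**The price of the latent layer.** Naïve Bayes and the two-state APM both have $O(N)$ parameters. The former can be trained for planning with $\widetilde O(B)$ tasks at $m=1$ (Appendix C). The latter needs $\Omega(B^2)$ tasks at every constant $m$. The parameter count therefore does not determine the training cost.

**Choosing the redundancy.** Training consumes $mT$ votes per path. Take $k=2$ in Corollary 1. Constant redundancy costs $\widetilde\Theta(B^2)$ votes per path. For fixed $N$, the choice $m=B$ lowers this to $\widetilde\Theta(B)$. For $N\ge B$, the best common redundancy is about $\sqrt B$ and costs $\widetilde\Theta(B^{3/2})$.

**Exact selection.** We do not use the submodularity theorem stated by Nushi et al., which does not hold on our whole model class. For the three-state path $\mu_0=\delta_{1/2}$, $\mu_1=(\delta_0+\delta_1)/2$, one vote has zero gain and two votes have positive gain.

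## 5 Related Work

**Crowd access optimization.** The model and objective are those of Nushi et al. (2015), who build on Krause and Guestrin (2005). The approximation results in both papers concern a known model. To our knowledge, the training cost of access plan selection has not previously been characterized.

**Finite mixtures.** Identifying a general $k$-component mixture requires $2k-1$ observations per group (Rabani, Schulman, and Swamy 2014; Vandermeulen and Scott 2019). Heinrich and Kahn (2018), Wu and Yang (2020), and Fan and Li (2023) study recovery in transportation distance without separation. The moment comparison bound of Wu and Yang gives error $O(T^{-1/(4k-2)})$. A direct application to planning asks for error $O(1/B)$, and so gives $\widetilde O(B^{4k-2})$ tasks with $2k-1$ votes each. For $k=2$, that is $B^6$ tasks with three votes, against our tight $B^2$ with two. Wei and Nguyen (2022) study the effect of sequence length, with constants that depend on the true mixture. Our bounds are uniform over mixtures.

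**Extrapolating from few votes.** Tian, Kong, and Valiant (2017) and Vinayak et al. (2019) estimate general binomial mixtures. Recent work studies what few answers per question reveal about majority voting (Liu 2026; arXiv:2612.48663) and pass rates (Singh and Singh 2026; arXiv:2612.08876), also using moment matching. Those targets are fixed linear functionals of a nonparametric mixing distribution. Ours is a nonlinear function of many finite mixtures, optimized over plans.

**Techniques.** Moment matching and Newton interpolation follow Wu and Yang (2020). Doss et al. (2023) relate moments to Hellinger distance for Gaussian mixtures, and Heinrich and Kahn group nearby atoms. Our sign argument is of Chebyshev–Markov type (Karlin and Studden 1966). Comparing experiments through their Bayes risks is classical (Torgersen 1991; Liese and Vajda 2006), as is the likelihood argument in Lemma 4 (Wong and Shen 1995).

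## 6 Conclusion

For a fair binary label, binary votes and a fixed number of latent states, we determined the worst-case training cost of the shared-parameter APM up to logarithmic factors. The cost grows as a sharp power of the ratio between the planned budget and the historical redundancy. Removing the logarithms, and treating unlabeled or adaptively collected histories, remain open.

## Appendix A: Proof of Theorem 1

We first construct paths with matching moments and bound their distance on training data.

**Lemma 1.** *For $j\ge2$ and $\rho>0$ there are $D\ge1$ and probability measures $g,b$ on $[0,D]$ such that:*

1. *$g$ is supported on at most $j-1$ points of $[1,D]$, and $g\{1\}\ge1-\rho$;*
2. *$b$ is supported on at most $j$ points, including $0$, and $b\{0\}\ge1-\rho$;*
3. *their moments of order less than $2j-2$ agree.*

*Proof.* Let $R>1$. Lagrange interpolation gives $f(1)=\sum_{i=0}^{2j-3}\ell_if(iR)$ for polynomials of degree at most $2j-3$, where
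$$\ell_i=\prod_{i'\ne i}\frac{1-i'R}{(i-i')R}.$$
The coefficient $\ell_0$ is positive and tends to $1$ as $R\to\infty$. For $i\ge1$, the coefficient $\ell_i$ has sign $(-1)^{i+1}$ and tends to $0$. Thus
$$\delta_1+\sum_{i\ge2\text{ even}}|\ell_i|\delta_{iR}\qquad\text{and}\qquad \ell_0\delta_0+\sum_{i\text{ odd}}\ell_i\delta_{iR}$$
have the same moments through order $2j-3$, including total mass. Normalize them and take $R$ large. ∎

**Lemma 2.** *Let $p\in(0,1)$ and $v=p(1-p)$. Let $\nu,\nu'$ be probability measures on $[0,1]$ whose moments of order less than $t$ agree, with $\nu'\{p\}\ge\kappa>0$. Suppose that $\nu-\nu'$ is supported on an interval of length $w$, all of whose points are within $\sqrt{v/m}$ of $p$. Then*
$$\chi^2(M_m\nu\,\|\,M_m\nu')\le\frac{4e^4}{\kappa}\Big(\frac{mw^2}{v}\Big)^t.$$
*If $m<t$, the two laws are equal.*

*Proof.* Put $\sigma=\nu-\nu'$. The density of $M_m\delta_z$ with respect to $M_m\delta_p$ is
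$$\prod_{i=1}^m\Big(1+\frac{(z-p)(X_i-p)}v\Big).\tag{1}$$
The products $\prod_{i\in I}(X_i-p)$ are orthogonal under $M_m\delta_p$, with squared norms $v^{|I|}$. Since $M_m\nu'\ge\kappa M_m\delta_p$,
$$\chi^2\le\frac1\kappa\sum_{s=t}^m\binom ms\frac{\sigma((z-p)^s)^2}{v^s}.$$
Subtract from $(z-p)^s$ its Taylor polynomial of degree $t-1$ at an endpoint of the interval. This gives $|\sigma((z-p)^s)|\le2\binom st(v/m)^{(s-t)/2}w^t$. Now use $\binom st\le2^s$ and $\binom ms\le m^s/s!$, and sum. ∎

*Proof of Theorem 1.* The hypothesis on $T$ implies that $T$ is at most $2c$ times the larger of the two terms, so we treat them separately. If $(B/m)^\tau$ is the larger, or if $m\le2k-3$, then $B/m$ is as large as we wish by the choice of $C$.

**The term $(B/m)^\tau$ and the case $m\le2k-3$.** We choose constants in this order: a large $K$ and a small $\kappa\le1/2$, then a large $N_0$, then a small $\rho\le1/2$. Using Lemma 1, call $(\delta_0,g)$ the *good* pair and $(\delta_0,b)$ the *bad* pair. We turn them into $k$-state paths in two ways.

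- *Interior construction.* Take $j=k$ and map $x$ to $1/2+xK/\sqrt B$.
- *Boundary construction, for $k\ge3$.* Take $j=k-1$ and map $x$ to $xK/B$. Then replace each of the four measures $\nu$ by $(1-\kappa)\nu+\kappa\delta_{1/(2m)}$.

Spend $B$ votes on a good path. In the interior construction, thresholding their mean at $1/2+K/(2\sqrt B)$ errs with probability at most $e^{-K^2/2}$. In the boundary construction, predicting $1$ when some vote is positive errs with probability at most $\kappa+e^{-K}$. By Fano's inequality, we can choose $K$ and $\kappa$ so that the gain is at least $1-\eta$.

For a bad path, the laws of any number of votes under the two labels are within total variation $\rho$. For $n\le B$ votes on a good path, they are within $\rho+2K\sqrt{n/B}$. This follows from $g\{1\}\ge1-\rho$, together with Pinsker's inequality in the interior construction and a union bound in the boundary construction.

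In instance $i\le N_0$, path $i$ is good, the rest of the first $N_0$ paths are bad, and all remaining paths always vote $0$. Information about a fair bit is at most the total variation between the two conditional laws. Hence, on instance $i$,
$$\mathrm{IG}(S)\le N_0\rho+2K\sqrt{S[i]/B}.$$
For every feasible $S$, the average of $\sqrt{S[i]/B}$ over $i\le N_0$ is at most $N_0^{-1/2}$.

Let $\zeta$ be the total variation between the training data of instance $i$ and those of a reference instance whose first $N_0$ paths are all bad. Since gains lie in $[0,1]$, the learner's expected gain, averaged over $i$, is at most
$$N_0\rho+2K/\sqrt{N_0}+\zeta.$$
Choose $N_0$ and $\rho$ so that each of the first two terms is at most $\eta/3$.

The data differ only on path $i$ and only when $Y=1$. Pinsker's inequality gives $\zeta\le\sqrt{T\chi^2/2}$, where $\chi^2$ compares $m$ good votes with $m$ bad votes under that label. For large $B/m$, Lemma 2 applies with these parameters.

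| Construction | $p$ | $w$ | $t$ | Bound on $\chi^2$ |
|---|---|---|---|---|
| Interior | $1/2$ | $DK/\sqrt B$ | $2k-2$ | $O((m/B)^{2k-2})$ |
| Boundary | $1/(2m)$ | $DK/B$ | $2k-4$ | $O((m/B)^{4k-8})$ |

Use the construction with exponent $\tau$. Then $\zeta\le\eta/3$ when $T\le2c(B/m)^\tau$ and $c$ is small. If $m\le2k-3$, the interior construction has $\zeta=0$ for every $T$.

**The term $\min\{N,B\}$.** Choose $K$ and then $N_0$ large. Form $q=\lfloor\min\{N,B\}/N_0\rfloor$ groups of $N_0$ paths, and let the remaining paths always vote $0$. Put $n=\lfloor B/q\rfloor$ and $\theta=K/\sqrt q$. For large $C$ we have $\theta\le1/4$.

Every grouped path has states $0$ and $1/n$. A bad path chooses between them uniformly. A good path chooses $1/n$ with probability $1/2+(2Y-1)\theta$. Each group contains one good path, in an independent uniform position.

Buy $n$ votes from each good path and count the paths that give a positive vote. Each does so with probability $(1/2\pm\theta)a$, where $a=1-(1-1/n)^n\ge1/2$. Thresholding the count errs with probability at most $e^{-K^2/2}$, so $\mathrm{OPT}\ge1-\eta$.

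For either label, the $\chi^2$ divergence of $s$ good votes from $s$ bad votes is at most
$$2\theta^2\|M_s\delta_{1/n}-M_s\delta_0\|_1\le4\theta^2\min\{1,s/n\}.\tag{2}$$
The bad law is the average of the two good laws, so (2) also bounds the information in these votes, in nats. Put $f_i=\min\{1,\hat S[i]/n\}$. Information is subadditive over conditionally independent paths, and therefore $\mathrm{IG}(\hat S)\le6\theta^2\sum_{i\text{ good}}f_i$.

By (2), making one group entirely bad changes the training data by total variation at most $\zeta=K\sqrt{2T/q}$. After that change, the data are independent of the good position in that group. Changing the law and then changing it back shows that the expectation of $f_i$ at the good position exceeds the expected group average of $f_i$ by at most $2\zeta$.

The group averages sum to at most $B/(nN_0)\le2q/N_0$. Thus
$$\mathbb E\,\mathrm{IG}(\hat S)\le12K^2(\zeta+1/N_0).$$
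This is at most $\eta$ for large $N_0$ and $T\le2c\min\{N,B\}$ with $c$ small. Some fixed placement of the good paths satisfies the same bound. ∎

## Appendix B: Proof of Theorem 2

Put $\lambda=n/m$ and $\Delta=\lambda^{\tau/2}h$. Since $d\le1$, we may assume $\Delta\le1$. Let $L=C_0\ln(2n/h)$, where $C_0$ is a sufficiently large constant depending on $k$. Write $x\lesssim y$ for $x\le CL^Cy$, with $C$ depending only on $k$. A quantity of size $n^{O_k(1)}e^{-\Omega_k(L)}$ is called *negligible*. By the choice of $C_0$, each such quantity below is $O(h^2n^{-2k})$.

By continuity, at the cost of doubling the Hellinger bound, we may assume that the two paths have disjoint sets of exactly $k$ states. Zero weights are allowed. Fix $\alpha$ and put
$$\xi=\alpha\mu_1-(1-\alpha)\mu_0,\qquad\xi'=\alpha\mu'_1-(1-\alpha)\mu'_0.$$
By symmetry between the paths, it suffices to prove
$$\|M_n\xi\|_1-\|M_n\xi'\|_1\lesssim\Delta.\tag{3}$$

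**Step 1: Reduction to one cluster.** Sort the $2k$ states. Cut the list wherever consecutive values of $\arcsin\sqrt z$ differ by more than $\sqrt{L/m}$, and call the pieces clusters. For states $z,z'$ in different clusters, the Hellinger affinity of $\ell\ge m$ votes is
$$\cos^\ell\big(\arcsin\sqrt z-\arcsin\sqrt{z'}\big)\le e^{-L/2}.$$
Hence maximum likelihood among the $2k$ states finds the correct cluster with error probability at most $2ke^{-L/2}$, from either $m$ or $n$ votes.

Restricting the votes to the event that a given cluster is selected therefore agrees, up to negligible $\ell_1$ error, with restricting the mixing measure to that cluster. This has two consequences. Each norm in (3) is the sum of the corresponding norms for the clusters, up to negligible error. Also, because $\mathrm{Hel}^2(P,Q)\le\|P-Q\|_1$, the restricted measures still have $m$-vote Hellinger distance $O(h)$.

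It suffices to prove (3) with all measures restricted to one cluster $z_1>\dots>z_r$. We keep the same names for the restrictions, and put $\sigma_y=\mu_y-\mu'_y$ and $\sigma=\xi-\xi'$. Their total masses are $O(h)$ in absolute value, which settles the case $r=1$.

Assume $r\ge2$ and put $u_i=z_i+1/n$. Within the cluster, $|\sqrt{z_i}-\sqrt{z_j}|\lesssim m^{-1/2}$. Consequently
$$(z_i-z_j)^2\lesssim\frac{\max\{z_i,z_j\}}m,\qquad u_1+\frac1m\lesssim\lambda u_r.\tag{4}$$

**Step 2: Moments.** For a set $J$ of $t\le2k-2$ states in the cluster, define
$$\omega_J(z)=\prod_{a\in J}(z-a),\qquad W_J=\prod_{z_i\in J}\sqrt{\max\{u_i,u_2\}}.$$
We claim that, for $\nu\in\{\sigma_0,\sigma_1,\sigma\}$,
$$|\nu(\omega_J)|\lesssim h\,m^{-t/2}W_J+h^2(\lambda u_r/m)^{t/2}.\tag{5}$$
It suffices to treat $\nu=\sigma_y$ and $t\ge1$.

Assign to each $a\in J$ its own block of $\lfloor m/t\rfloor$ votes, with mean $\bar X_a$. The statistic $\phi=\prod_{a\in J}(\bar X_a-a)$ has mean $\omega_J(z)$ in state $z$. By (4), every cluster state $z\le z_2$ satisfies
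$$\mathbb E_z\phi^2\le\prod_{a\in J}\Big((z-a)^2+\frac{z}{\lfloor m/t\rfloor}\Big)\lesssim m^{-t}W_J^2.$$
One of the two paths does not contain $z_1$. Let $P'$ be its restricted $m$-vote measure under label $y$, and let $P$ be that of the other path. Then $\|\phi\|_{L^2(P')}\lesssim m^{-t/2}W_J$.

By Bernstein's inequality and (4), in every cluster state we have $|\phi|\lesssim(\lambda u_r/m)^{t/2}$ except with probability $O(e^{-L})$. Let $\tilde\phi$ equal $\phi$ when this bound holds and zero otherwise. Since $|\phi|\le1$, the truncation changes expectations negligibly. The identity
$$P-P'=2\sqrt{P'}(\sqrt P-\sqrt{P'})+(\sqrt P-\sqrt{P'})^2$$
and Cauchy–Schwarz give
$$|(P-P')(\tilde\phi)|\lesssim h\|\phi\|_{L^2(P')}+h^2\|\tilde\phi\|_\infty.$$
This proves (5). The truncation error is absorbed because $\lambda u_r/m\ge n^{-2}$.

**Step 3: Divided differences.** Call a smooth function $G$ *$s$-regular* if
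$$|G^{(t)}(z)|\lesssim\Big(\frac n{z+s}\Big)^{t/2}\qquad(0\le z\le1,\ 0\le t\le2k-2).$$
A $u_2$-regular function is also $1/n$-regular. Write $G[K]$ for the divided difference of $G$ on a set $K$.

Let $K=J\cup\{b\}$ consist of $t+1\le2k-1$ cluster states, where $|J|=t$. We claim that
$$|\nu(\omega_J)|\,|G[K]|\lesssim\Delta\qquad(\nu\in\{\sigma_0,\sigma_1,\sigma\})\tag{6}$$
in each of these cases:

- (i) $G$ is $1/n$-regular, and either $t=0$ or $z_1,z_2\in K$;
- (ii) $G$ is $u_2$-regular.

The case $t=0$ is immediate. For $t\ge1$, the Hermite–Genocchi formula states that
$$G[K]=\frac1{t!}\,\mathbb E\,G^{(t)}\Big(\sum_{z_i\in K}w_iz_i\Big),$$
where $w$ is uniform on the probability simplex indexed by $K$. Put $U=\sum_{z_i\in K}w_iu_i$. Since $U\ge u_r$, we have $|G[K]|\lesssim(n/u_r)^{t/2}$. The second term of (5) thus contributes $\lesssim h^2\lambda^t\le\Delta^2\le\Delta$.

For the first term, we show that
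$$|G[K]|\lesssim n^{t/2}\,W_J^{-1}\,\lambda^{\max\{0,\,t/2-2\}}.\tag{7}$$
This suffices, since that term then contributes $\lesssim h\lambda^{\max\{t/2,\,t-2\}}\le\Delta$.

Let $\tilde w_i=\max\{w_i,1/(2n)\}$. Then $U\ge\tilde w_iu_i$, because $U\ge1/n$ and $u_i\le2$. Direct integration gives $\mathbb E\,\tilde w_i^{-1}\lesssim1$ and $\mathbb E(\tilde w_i\tilde w_j)^{-1}\lesssim1$ for $i\ne j$. Indeed, two coordinates have a bounded joint density when $t\ge2$, and one of them is at least $1/2$ when $t=1$.

In case (i), set $\gamma_1=\min\{1,t/2\}$, $\gamma_2=\min\{1,t/2-\gamma_1\}$ and $\gamma_3=\max\{0,t/2-2\}$. These sum to $t/2$, so
$$U^{t/2}\ge(\tilde w_1u_1)^{\gamma_1}(\tilde w_2u_2)^{\gamma_2}u_r^{\gamma_3}.$$
Using (4), $\gamma_1\ge1/2$ and $u_1\ge u_2$, we obtain
$$\mathbb E\,U^{-t/2}\lesssim u_1^{-\gamma_1}u_2^{-\gamma_2}u_r^{-\gamma_3}\lesssim\lambda^{\gamma_3}u_1^{-1/2}u_2^{-(t-1)/2}\le\lambda^{\gamma_3}W_J^{-1}.$$
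This gives (7).

In case (ii), $|G[K]|\lesssim n^{t/2}\,\mathbb E\max\{U,u_2\}^{-t/2}$. If $z_1\notin J$, then $W_J=u_2^{t/2}$ and (7) follows. If $z_1\in J$, it follows from $\max\{U,u_2\}^{t/2}\ge(\tilde w_1u_1)^{1/2}u_2^{(t-1)/2}$.

**Step 4: Saving one degree.** Call neighbors $z_j,z_{j+1}$ *tied* if they belong to the same path or if $\sigma\{z_j\}\sigma\{z_{j+1}\}\ge0$. We claim that $|\sigma(G)|\lesssim\Delta$ in each of these cases:

- (a) $r<2k$ and $G$ is $1/n$-regular;
- (b) $r=2k$, some pair with $j\ge3$ is tied, and $G$ is $1/n$-regular;
- (c) $r=2k$, some pair is tied, and $G$ is $u_2$-regular.

Newton's formula for the polynomial interpolating $G$ at $a_1>\dots>a_q$ is
$$p=\sum_{t=0}^{q-1}G[a_1,\dots,a_{t+1}]\;\omega_{\{a_1,\dots,a_t\}}.$$
In case (a), interpolate at all states of the cluster. Then $\sigma(G)=\sigma(p)$, and case (i) of (6) bounds every term.

In cases (b) and (c), interpolate on the set $J$ of the $2k-2$ states outside the tied pair. In case (b), $J$ contains $z_1$ and $z_2$. So (6) gives $|\sigma(p)|\lesssim\Delta$ in both cases. At either point $b$ of the tied pair,
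$$G(b)-p(b)=G[J\cup\{b\}]\,\omega_J(b).$$
The polynomial $\omega_J$ vanishes on $J$. It has the same sign at the two tied points, since they are neighbors. Hence, if $\nu\in\{\sigma_0,\sigma_1,\sigma\}$ has the same weak sign at those points,
$$|\nu(G-p)|\le|\nu(\omega_J)|\,\max_b|G[J\cup\{b\}]|\lesssim\Delta.$$
If the tied points belong to the same path, apply this to $\sigma_0$ and $\sigma_1$. Otherwise apply it to $\sigma$. This proves the claim.

**Step 5: Regularity of tests.** For $g:\{0,\dots,n\}\to[-1,1]$, let $G(z)=\mathbb E\,g(\mathrm{Bin}(n,z))$. With $\nabla$ denoting the forward difference,
$$G^{(t)}(z)=\frac{n!}{(n-t)!}\,\mathbb E\,(\nabla^tg)(\mathrm{Bin}(n-t,z)).\tag{8}$$
In particular, $|G^{(t)}|\le(2n)^t$. Expansion (1), with $n$ votes and base point $z$, and Cauchy–Schwarz also give
$$|G^{(t)}(z)|\le\sqrt{t!}\,\Big(\frac n{z(1-z)}\Big)^{t/2}.$$

Suppose that $g$ vanishes above $n/2$. Then $G$ is $1/n$-regular. For $z\le3/4$, this follows from the two bounds just given. For $z\ge3/4$, equation (8) and a Chernoff bound give $|G^{(t)}(z)|=O(n^te^{-\Omega(n)})=O(1)$.

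Such a $G$ is also $u_2$-regular in either of two situations.

- If $nz_2\le L$, then $u_2\lesssim1/n$, and there is nothing to prove.
- Suppose that $nz_2>L$ and $g$ is constant on counts below $nz_2/2$. For $z\ge z_2/4$, we have $z+u_2\le5(z+1/n)$. For $z<z_2/4$ and $t\ge1$, the difference in (8) vanishes unless the count is at least $nz_2/2-t$. That event has probability $e^{-\Omega(L)}$, so the derivative is negligible.

**Step 6: Choosing the test.** The mass that $M_n\xi$ gives to a vote sequence depends only on its count. Let $g$ be the sign of this mass, so that $\xi(G)=\|M_n\xi\|_1$. Every test satisfies $\xi'(G)\le\|M_n\xi'\|_1$. To prove (3), it is therefore enough to show $|\sigma(G)|\lesssim\Delta$, possibly after a change to $g$ that decreases $\xi(G)$ negligibly.

Consider a run of consecutive states with no tied pair. Its states alternate between the paths, and $\sigma$ alternates in sign. Since $\sigma$ equals $\xi$ on one path and $-\xi'$ on the other, $\xi$ and $\xi'$ have one common sign on the run. If $r=2k$ and no pair is tied, the left side of (3) thus equals $|\xi(1)|-|\xi'(1)|\le|\sigma(1)|$, and we are done.

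In the remaining cases, write $g=g_-+g_+$, where $g_-$ is the restriction to counts at most $n/2$. Let $G=G_-+G_+$ accordingly. Steps 4 and 5 give $|\sigma(G_-)|\lesssim\Delta$ if $r<2k$, if a pair with $j\ge3$ is tied, or if $nz_2\le L$.

Otherwise $nz_2>L$, and the run $z_3,\dots,z_{2k}$ has no tied pair. So $\xi$ has a single sign on that run. Redefine $g$ to equal this sign on counts below $nz_2/2$. States $z_1$ and $z_2$ produce such counts with probability at most $e^{-L/8}$, so $\xi(G)$ decreases by at most $2e^{-L/8}$. Now $G_-$ is $u_2$-regular by Step 5, and case (c) applies.

Finally, apply the same argument to $G_+$ after exchanging the vote values $0$ and $1$. This reflection preserves clusters, tied pairs and Hellinger distances. The first modification of $g$ affects only counts below $n/2$, and the second only counts above $n/2$, so they do not interfere. Hence $|\sigma(G)|\lesssim\Delta$, which proves (3). ∎

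## Appendix C: Proof of Theorem 3

We need two standard lemmas. Products of pairs of laws are taken label by label.

**Lemma 3.** *The distance $d$ is subadditive over products, and $d(P,Q)\le2\max_y\mathrm{Hel}(P_y,Q_y)$. If $d(P,Q)\le\delta\le1$, the information gains of $P$ and $Q$ about a fair bit differ by at most $\delta\log_2(e/\delta)$.*

*Proof.* Conditioning on the outcome of an independent observation $R$ writes $V_\alpha(P\otimes R)$ as an average of values $V_{\alpha'}(P)$. The weights and the priors $\alpha'$ do not depend on $P$. Thus $d(P\otimes R,Q\otimes R)\le d(P,Q)$, and the triangle inequality gives subadditivity. The Hellinger bound follows from $\|P_y-Q_y\|_1\le2\,\mathrm{Hel}(P_y,Q_y)$.

The entropy of a Bernoulli$(p)$ variable, in nats, is
$$\int_0^1\frac{\min\{\alpha p,(1-\alpha)(1-p)\}}{\alpha(1-\alpha)}\,d\alpha.$$
Averaging over the posterior shows that the conditional entropy of $Y$ is
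$$\int_0^1\frac{1-V_\alpha(P)}{4\alpha(1-\alpha)}\,d\alpha.$$
Since $0\le1-V_\alpha\le2\min\{\alpha,1-\alpha\}$, the conditional entropies for $P$ and $Q$ differ by at most $\int_0^{1/2}\min\{\delta,2\alpha\}\,d\alpha/\alpha=\delta\ln(e/\delta)$. ∎

**Lemma 4.** *With probability at least $1-\varepsilon/2$, every true path $\mu$ and its fit $\hat\mu$ satisfy $\mathrm{Hel}(M_m\mu_y,M_m\hat\mu_y)\le h$ for both labels, where $h^2=C_k\ln(2NmT/\varepsilon)/T$ and $C_k$ depends only on $k$.*

*Proof.* Take a probability vector with at most $k$ entries. Multiply it by $1-k/Q$, round each entry up to a multiple of $1/Q$, and add any missing mass to one entry. Apply this to both weight vectors of the true path and to $(z,1-z)$ for each of its states. On every dataset, the likelihood ratio of the resulting grid path to the true path is at least $(1-k/Q)^{(m+1)T}\ge1/2$. The same therefore holds for $\hat\mu$.

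Suppose a fixed grid path has Hellinger distance $a$ from the truth on the joint law of the label and $m$ votes. By Markov's inequality for the square root of the likelihood ratio, that ratio reaches $1/2$ with probability at most $\sqrt2(1-a^2/2)^T$. Take a union bound over the at most $(Q+1)^{3k}$ grid paths and the $N$ access paths. Finally, $a^2$ is the average of the two conditional squared distances. ∎

*Proof of Theorem 3.* Condition on the event in Lemma 4 and fix a feasible plan $S$. It buys at most $B$ votes, from at most $\min\{N,B\}$ paths.

First consider the paths with $1\le S[i]\le m$. Discarding votes cannot increase Hellinger distance, and its square is subadditive over products. These paths together contribute at most $2h\sqrt{\min\{N,B\}}$ to $d$.

Apply Theorem 2 to each path with $S[i]>m$. Since $\tau\ge2$, we have $\sum_i(S[i]/m)^{\tau/2}\le(B/m)^{\tau/2}$. By Lemma 3, the true and fitted laws of all purchased votes satisfy
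$$d\le2h\sqrt{\min\{N,B\}}+C'\ln^{C'}(2B/h)\,(B/m)^{\tau/2}h,$$
where $C'$ is the constant of Theorem 2.

For the stated $T$, with $C$ sufficiently large, the right side is a number $\delta\le1$ with $\delta\log_2(e/\delta)\le\varepsilon/4$. Lemma 3 then shows that all feasible gains are estimated to within $\varepsilon/4$. The selected plan loses at most $\varepsilon/2$. The failure event has probability at most $\varepsilon/2$ and costs at most one bit, so the expected loss is at most $\varepsilon$. ∎

**The Naïve Bayes entry of Table 1.** Apply Lemma 4 with $k=2$ and $m=1$ to estimate the law of one vote from each path under each label. In a Naïve Bayes instance, all purchased votes are independent given the label. The product of the estimated laws therefore has Hellinger error at most $h\sqrt B$ for every feasible plan. By Lemma 3, $T=\widetilde O(B)$ suffices for fixed $\varepsilon$.
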